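# The Cost of Ill-Conditioning in Monotonic and Non-monotonic Multilevel Single Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli proved that Non-monotonic Multilevel Single Linkage (NM MLSL) starts a finite expected number of local searches, and conjectured that it outperforms MLSL on ill-conditioned functions. We find the exact worst-case order of this number for both algorithms, in fixed dimension $d\ge2$, with the usual critical distance $\alpha_k$, a large enough parameter $\sigma$ and no sample reduction. For convex functions with a fixed interior minimum and curvature between $\mu$ and $\Lambda$, the order is $(t/\log^2t)^{d-1}$ for $t\ge2$. Here $t=\Lambda/\mu$ for MLSL, and $t=\Lambda/b$ for NM MLSL with ascent tolerance $b\alpha_k$, $b\ge\mu$. Quadratic functions attain this order. Hence the conjectured gain is unbounded as $\mu\to0$, but at most a constant factor as $\Lambda\to\infty$. In the second case no fixed bounded sequence of tolerances can reduce the order below its square root. If convexity is relaxed to the restricted secant inequality, the exact order becomes $(t/\log^{2/(d-1)}t)^d$.

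**Key words:** Multilevel single linkage, Non-monotonic sequences, Condition number, Lower bounds.

## 1. Linkage algorithms and Locatelli's conjecture

Consider the problem of minimizing a function $f$ over a compact convex set $X\subset\mathbb R^d$. A Multistart algorithm draws independent uniform points $x_1,x_2,\dots$ from $X$ and passes some of them to a local search $LS$, which returns a local minimum of $f$ over $X$. Local searches are expensive, so the algorithm should seldom find the same minimum twice.

We use the following notation:

- $X_k=\{x_1,\dots,x_k\}$, and $S^*$ is the current set of detected minima;
- $B(x,r)$ is the closed ball with center $x$ and radius $r$;
- $m$ is the Lebesgue measure, $\omega=m(B(0,1))$, and $p=m/m(X)$ is the sampling distribution on $X$;
- $\xi_1,\dots,\xi_d$ are the coordinates of a point $x$.

Both algorithms studied here use the critical distance

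$$\alpha_k=\left(\frac{\sigma\, m(X)\log k}{\omega k}\right)^{1/d}.\tag{1}$$

The first is Multilevel Single Linkage, due to Rinnooy Kan and Timmer [8, 9]. We take one new point per iteration and no sample reduction.

**MLSL.** At iteration $k$, examine the points $x\in X_k$ in turn, updating $S^*$ after each search. Start a search from $x$ if no point of $X_k\cap B(x,\alpha_k)$ has a lower value, $\operatorname{dist}(x,\partial X)>d_1$, $\operatorname{dist}(x,S^*)>d_2$, and $x$ has not been a starting point before.

The second is due to Locatelli [6] and uses ascent tolerances $\beta_k$. Call a point *reachable* at iteration $k$ if it belongs to a sequence $y_1=x_k,y_2,\dots$ in $X_k$ with

$$|y_{i+1}-y_i|\le\alpha_k,\qquad f(y_{i+1})<\min_{j\le i}f(y_j)+\beta_k.\tag{2}$$

In [6] the $y_i$ are distinct. This gives the same reachable points, since erasing a loop preserves (2).

**NM MLSL.** At iteration $k$, do nothing if some reachable point has been a starting point or lies within $\alpha_k$ of $S^*$. Otherwise start a search from a lowest reachable point.

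Let $N_{\rm M}(f)$ and $N_{\rm NM}(f)$ be the expected total numbers of searches when the algorithms are never stopped. Finiteness of the first is established in [9] for $\sigma>4$, under smoothness assumptions. Finiteness of the second is Theorem 3 of [6], for Lipschitz functions with finitely many stationary sets, $\beta_k\propto\alpha_k$ and $\sigma$ large enough.

Motivated by non-monotonic local methods [4] and by some experiments, Locatelli conjectured that NM MLSL may perform better than MLSL on ill-conditioned functions [6, Section 3]. Finiteness theorems cannot decide this, and the same applies to those for later variants [5, 7]. Related results show that the spurious minima of a sampled function disappear, once the sample is fine enough, if neighborhoods are enlarged [3] or shallow minima are discarded [2]. We know of no earlier bound on the total number of searches in terms of conditioning.

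In this paper we take that number as the measure of performance and compute its order. Let $\mu$ and $\Lambda$ be the lower and upper curvature bounds defined in Section 2, and let $\sigma$ be large enough. For $t\ge2$ the worst cases are as follows.

| Algorithm | $t$ | Convex functions | Restricted secant inequality |
|---|---|---|---|
| MLSL | $\Lambda/\mu$ | $(t/\log^2t)^{d-1}$ | $(t/\log^{2/(d-1)}t)^{d}$ |
| NM MLSL with $\beta_k=b\alpha_k^\nu$, $b\ge\mu$, $0\le\nu\le1$ | $\Lambda/b$ | $(t/\log^2t)^{(d-1)/(2-\nu)}$ | $(t/\log^{2/(d-1)}t)^{d/(2-\nu)}$ |

The choice made in [6] is $\nu=1$. Its effect is therefore to replace $\mu$ by $b$ in the condition number.

Section 2 defines the classes of functions. Sections 3 and 4 contain the lower and the upper bounds. The upper bound for NM MLSL also covers repeated searches on functions with many minima, under a condition near $\partial X$. Section 5 compares the two algorithms.

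## 2. Measuring the conditioning

We place the minimum at the origin, which plays no role in either algorithm. Except in Proposition 1, the following is always in force.

**ASSUMPTION 1.**

a. *$d\ge2$, $X$ is compact and convex, and $B(0,4R)\subset X\subset B(0,\Delta)$;*

b. *$0<d_1,d_2<R$.*

**DEFINITION 1.** *For $0<\mu\le\Lambda$, the class $\mathcal R(\mu,\Lambda)$ consists of the functions on $X$ with $\Lambda$-Lipschitz gradient such that*

$$\nabla f(x)\cdot x\ge\mu|x|^2\qquad\forall\,x\in X.\tag{3}$$

*The class $\mathcal C(\mu,\Lambda)$ consists of its convex members.*

Condition (3) is the restricted secant inequality [11]. It makes $f$ strictly increasing along rays from the origin. Thus the level sets have measure zero, the origin is the only local minimum, and every search after the first is wasted.

The class $\mathcal C(\mu,\Lambda)$ contains every $C^2$ function with $\nabla f(0)=0$ whose Hessian has all its eigenvalues in $[\mu,\Lambda]$. An example is

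$$g_{\mu,\Lambda}(x)=\tfrac\mu2(\xi_1^2+\dots+\xi_{d-1}^2)+\tfrac\Lambda2\xi_d^2.$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the data in Assumption 1, on $\sigma$ and on $\nu$, but not on $f,\mu,\Lambda,b$ or $t$. We write $A\asymp A'$ if $cA'\le A\le CA'$.

For $t\ge2$, $0\le\nu\le1$ and an integer $s\ge1$, let

$$H_s(t)=\left(\frac{t}{\log^{2/s}t}\right)^{1/(2-\nu)},\qquad w=w(r)=\min\left\{r,\sqrt{r^\nu/t}\right\}.\tag{4}$$

These quantities have a simple meaning. If $t=\Lambda/a$, a valley of curvature $\Lambda$ rises by about $ar^\nu$ over the width $\sqrt{r^\nu/t}$. A ball of radius $r=\alpha_n$ contains of the order of $\log n$ sampled points. If the valley has $s$ steep directions, a fraction of order $(w/r)^s$ of them lies on its floor. The floor begins to be well sampled when $r$ falls to $1/H_s(t)$.

## 3. Lower bounds

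Both algorithms start a search when the new point has no admissible neighbor. The first lemma counts these events.

**LEMMA 1.** *Let $f$ have a single local minimum $x^*$. Let $n\ge3$, $r=\alpha_n$ and $\delta>0$. For NM MLSL assume that $\beta_k\le\delta$ for $n<k\le2n$. Let $G\subset X$ be a measurable set whose points are farther than $\max\{r,d_2\}$ from $x^*$ and farther than $d_1$ from $\partial X$. Put*

$$T(x)=\{y\in X\cap B(x,r):f(y)<f(x)+\delta\}.$$

*If $p(T(x))\le v\le1$ for all $x\in G$, then the expected number of searches of either algorithm is at least $n\,p(G)(1-v)^{2n}$.*

*Proof.* Let $n<k\le2n$, so that $\alpha_k\le r$. With probability at least $p(G)(1-v)^{2n}$ we have $x_k\in G$ and $X_{k-1}\cap T(x_k)=\emptyset$. Then $x_k$ passes all the tests of MLSL. In NM MLSL it is the only reachable point, it is new, and it is farther than $\alpha_k$ from $S^*$. In both cases a search starts from $x_k$. Summing over $k$ gives the result. □

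**THEOREM 1.** *Let $\sigma>0$, $a\ge\mu>0$, $0\le\nu\le1$ and $t=\Lambda/a\ge2$. Let $N$ denote either $N_{\rm M}$, or $N_{\rm NM}$ with any tolerances $\beta_k\le a\alpha_k^\nu$. Then:*

1. *$N(g_{\mu,\Lambda})\ge cH_1(t)^{d-1}$;*
2. *some $C^\infty$ function $f\in\mathcal R(\mu,\Lambda)$ has $N(f)\ge cH_{d-1}(t)^d$.*

*Proof.* A search starts from $x_1$ with probability bounded away from zero. We may therefore assume that $t$ is large.

Let $s=1$ in the first part and $s=d-1$ in the second. Let $n\ge3$ be the least integer with $\alpha_n\le1/H_s(t)$, and put $r=\alpha_n$ and $\delta=ar^\nu$. Then $r\asymp1/H_s(t)$ and $\log n\asymp\log t$. By (1) and (4),

$$\Lambda w^2=\delta,\qquad (w/r)^s\asymp\frac1{\log t},\qquad nr^{d-s}w^s\asymp1.\tag{5}$$

Also $\beta_k\le\delta$ for $k>n$, and $\mu r\le\delta$ because $r\le1$. Let $x^\circ=(2R,0,\dots,0)$. Every point of $B(x^\circ,R)$ meets the distance requirements of Lemma 1.

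*Part 1.* Take $G=\{x\in B(x^\circ,R):|\xi_d|\le w\}$, so that $p(G)\ge cw$. Between $x\in G$ and $y\in X\cap B(x,r)$, the first term of $g_{\mu,\Lambda}$ changes by at most $\mu\Delta r\le\Delta\delta$. Hence the last coordinate of any $y\in T(x)$ is at most $C\sqrt{\delta/\Lambda}=Cw$ in absolute value.

It follows that $p(T(x))\le Cr^{d-1}w\le C/n$. Lemma 1 and (5) give

$$N(g_{\mu,\Lambda})\ge cnw\asymp r^{1-d}.$$

*Part 2.* We fill a region with narrow valleys pointing to the origin. Fix a smooth function $\chi\ge0$, supported in $B(x^\circ,R)$ and equal to $1$ on $B(x^\circ,R/2)$. Put $\mu'=\delta/r\ge\mu$ and

$$f(x)=\mu'|x|^2+\varepsilon\Lambda r^2\chi(x)\sum_{i=2}^d\phi_i(x)^2,\qquad \phi_i(x)=\sin\frac{\xi_i}{r\xi_1}.$$

On the support of $\chi$ we have $\xi_1\ge R$, so the Hessian of the second term has norm at most $C\varepsilon\Lambda$. Fix $\varepsilon$ so that this is at most $\Lambda/2$. Since $\mu'/\Lambda=w^2/r\le r$, the gradient of $f$ is $\Lambda$-Lipschitz for large $t$.

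The functions $\phi_i$ are constant along rays from the origin. Therefore

$$\nabla f(x)\cdot x=2\mu'|x|^2+\varepsilon\Lambda r^2(\nabla\chi(x)\cdot x)\sum_{i=2}^d\phi_i(x)^2.$$

By (5), $\Lambda r^2/\mu'=r(r/w)^2\to0$ as $t\to\infty$. As $|x|\ge R$ on the support of $\chi$, condition (3) holds for large $t$.

Now take

$$G=\{x\in B(x^\circ,R/4):|\phi_i(x)|\le w/r,\ i=2,\dots,d\}.$$

For fixed $\xi_1$, the function $|\phi_i|$ has period $\pi r\xi_1\asymp r$ in $\xi_i$. Fubini's theorem gives $p(G)\ge c(w/r)^{d-1}$.

Let $x\in G$ and $y\in T(x)$. Then $\chi=1$ at both points, and the term $\mu'|\cdot|^2$ changes by at most $C\delta$ between them. Hence $\varepsilon\Lambda r^2\phi_i(y)^2\le C\delta$, that is, $|\phi_i(y)|\le Cw/r$ for every $i$. By Fubini's theorem again, $p(T(x))\le Crw^{d-1}\le C/n$. Lemma 1 and (5) give

$$N(f)\ge cn(w/r)^{d-1}\asymp r^{-d}.\qquad\square$$

## 4. Upper bounds

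### 4.1. THE SIZE OF THE DESCENT REGIONS

We first need a lower bound for the width of a valley. It uses the following consequence of (3):

$$\nabla f(x)\cdot x\ge0\quad\text{whenever }\operatorname{dist}(x,\partial X)\le R.\tag{6}$$

**LEMMA 2.** *Let $f$ have $\Lambda$-Lipschitz gradient and satisfy (6), and let $0<u\le\rho\le R$. Let $K\subset X$ be a connected set containing $x$ and a point at distance at least $\rho$ from $x$. Then the set*

$$\{y\in X\cap B(x,2\rho):f(y)\le\sup\nolimits_Kf+\Lambda u^2\}$$

*contains at least $\rho/(3u)$ disjoint balls of radius $Ru/\Delta$.*

*Proof.* See Appendix A. □

Next we show that a convex function has few valleys. For a given $r$, let

$$D(x)=\{y\in X\cap B(x,r):f(y)\le f(x)\},$$

$$A(x)=\{v:|v|=1,\ x+rv\in D(x)\}.$$

**DEFINITION 2.** *Fix $0<\eta\le1/2$. The rank of $x$ is the least dimension of a linear subspace $W$ whose orthogonal projection $P_W$ satisfies $|P_Wv|\ge\eta$ for all $v\in A(x)$.*

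Roughly, the rank counts the independent directions in which a step of length $r$ does not increase $f$. Part 1 of the next lemma adapts to a fixed scale the cone argument used to bound the singular sets of convex functions (see [1, 10]).

**LEMMA 3.** *Let $f$ be continuous and convex, and let $r\le1$.*

1. *A set of points of rank $q$ with mutual distances at least $r$ has at most $C_\eta r^{-q}$ elements.*
2. *If $x$ has rank $q$, every convex set containing $D(x)$ and a ball of radius $u$ has measure at least $c_dr^qu^{d-q}$, where $c_d>0$ depends only on $d$.*
3. *For every $\theta<1/2$ there is $\eta=\eta(\theta,d)$ such that $m(D(x))\ge\theta\omega r^d$ at all points of rank $d$.*

*Proof.* See Appendix B. □

We divide the iterations into blocks $n<k\le2n$ with $n=2^j$, $j\ge j_0$. The constant $j_0\ge2$ is chosen so that $\alpha_n\le\min\{1,d_1,d_2\}$ in all blocks. The earlier iterations contribute at most $2^{j_0}$ searches. The contributions of the blocks are added by means of the following estimate.

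**LEMMA 4.** *Fix $\tau,c_0,c_1>0$ and integers $q,s\ge1$. Let $r_j=\tau\alpha_{2^{j+1}}$, $w_j=w(r_j)$ and $J=\{j\ge j_0:tr_j^{2-\nu}\ge c_0\}$. Then, for $t\ge2$,*

$$\sum_{j\in J}r_j^{-q}e^{-c_1j(w_j/r_j)^s}\le CH_s(t)^q,\qquad \sum_{j\in J}r_j^{2-d}\le CH_1(t)^{d-1}.$$

*Proof.* See Appendix C. □

Since $H_s(t)\ge1$, additive constants can be absorbed in these bounds.

### 4.2. NUMBER OF SEARCHES IN MLSL

**THEOREM 2.** *Let $\sigma>4$ and $t=\Lambda/\mu\ge2$, and take $\nu=1$ in (4). Then*

$$N_{\rm M}(f)\le CH_{d-1}(t)^d\ \text{ on }\mathcal R(\mu,\Lambda),\qquad N_{\rm M}(f)\le CH_1(t)^{d-1}\ \text{ on }\mathcal C(\mu,\Lambda).$$

*Proof.* We disregard the first search. All the others start in

$$Y=\{x\in X:|x|>d_2,\ \operatorname{dist}(x,\partial X)>d_1\}.$$

Fix a block and put $r=\alpha_{2n}$. If a search starts from $x_i$ in this block, then $i\le2n$ and, almost surely, $D(x_i)$ contains no other point of $X_n$. So the expected number of searches started in a measurable set $Y'\subset Y$ during the block is at most

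$$2n\int_{Y'}e^{-(n-1)p(D(x))}\,dp(x).\tag{7}$$

Let $Q\subset X$ be a Borel set of diameter at most $r$. For $x\in Q$ we have

$$p(D(x))\ge F(x):=p(\{y\in Q:f(y)\le f(x)\}).$$

Since level sets are null, $F$ maps the restriction of $p$ to $Q$ to the Lebesgue measure on $[0,p(Q)]$. Thus $\int_Qe^{-(n-1)F/2}\,dp\le2/(n-1)$. Suppose that $Y'$ is covered by $M$ such sets and that $p(D(x))\ge v$ on $Y'$. Splitting the exponent into two halves, we see that (7) is at most

$$8M\,e^{-(n-1)v/2}.\tag{8}$$

Fix $\theta$ with $2/\sigma<\theta<1/2$, and call $x\in Y$ *wide* if $m(D(x))\ge\theta\omega r^d$. By (1) and (7), wide points contribute $O(n^{1-\theta\sigma/2})$. The sum of these terms over the blocks is bounded.

For $x\in Y$, the set $D(x)$ contains the cap

$$\{x+v:|v|\le r,\ \nabla f(x)\cdot v\le-\Lambda r^2/2\}.$$

Hence there is a constant $c_2>0$ such that

$$\Lambda r\le c_2|\nabla f(x)|\ \Longrightarrow\ x\text{ is wide}.\tag{9}$$

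By (3), $|\nabla f|\ge\mu d_2$ on $Y$. It therefore remains to count the searches from points which are not wide, in the blocks with $tr\ge c_0:=c_2d_2$.

For $x\in Y$, let $K$ be the part of the segment from $x$ to $0$ at distances between $r/2$ and $3r/4$ from $x$. By (3), $\sup_Kf\le f(x)-\mu d_2r/4$. Apply Lemma 2 at the end of $K$ nearest to $x$, with $\rho=r/4$ and $u=\varepsilon w$, where $\varepsilon=\min\{1/4,\sqrt{d_2}/2\}$. Since $\Lambda u^2\le\mu d_2r/4$, the resulting balls lie in $D(x)$. Thus $D(x)$ contains a ball of radius $cw$, and $m(D(x))\ge crw^{d-1}$.

As $nr^d\asymp j$, (8) bounds the contribution of the block by

$$Cr^{-d}e^{-cj(w/r)^{d-1}}.$$

Lemma 4 now gives the first claim.

Let $f$ be convex, and choose $\eta$ as in part 3 of Lemma 3. Points which are not wide have rank at most $d-1$. By part 1 they are covered by $Cr^{1-d}$ sets of diameter at most $r$. By part 2 they satisfy $m(D(x))\ge cr^{d-1}w$, unless their rank is at most $d-2$. These exceptions are covered by $Cr^{2-d}$ sets of diameter at most $r$. So (8) bounds the contribution of the block by

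$$Cr^{1-d}e^{-cjw/r}+Cr^{2-d},$$

and Lemma 4 gives the second claim. □

### 4.3. NUMBER OF SEARCHES IN NM MLSL

Here $f$ may have any number of minima. Let $K(y)$ be the connected component of $\{x\in X:f(x)\le f(y)\}$ containing $y$.

**DEFINITION 3.** *A search from $y$ is redundant if $K(y)$ already contains a point of $S^*$ when the search starts.*

For $f\in\mathcal R(\mu,\Lambda)$, all searches but the first are redundant. More generally, suppose that $LS(y)\in K(y)$, as for a method that follows a descent path. Then every search that returns to an already detected minimum, or to an already detected minimum set in the sense of [6], is redundant.

A single gap in the sample could interrupt the sequences from many distant points. We show that it nevertheless accounts for few searches.

Let $\beta_k=b\alpha_k^\nu$ with $b>0$. Fix a block, and put $r=\alpha_{2n}/8$ and $\beta=\beta_{2n}$. Let $Z$ be a maximal subset of $X$ with mutual distances at least $r$. The *cells* $Q_z=X\cap B(z,r)$, $z\in Z$, cover $X$. Define

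$$\ell_z=\inf\{\sup\nolimits_Kf:\ K\subset X\text{ connected},\ \operatorname{diam}K\ge4r,\ K\cap Q_z\ne\emptyset\},$$

$$E_z=\{x\in X\cap B(z,3r):f(x)<\ell_z+\beta/2\}.$$

**LEMMA 5.** *For every continuous $f$, the expected number of redundant searches in the block is at most*

$$C\sum_{z\in Z}e^{-np(E_z)/2}.$$

*Proof.* See Appendix D. □

**THEOREM 3.** *There is $\sigma_0$, depending only on $d$ and $R/\Delta$, such that the following holds for $\sigma\ge\sigma_0$. Let $f$ have $\Lambda$-Lipschitz gradient and satisfy (6). Let $\beta_k=b\alpha_k^\nu$ with $0\le\nu\le1$, and let $t=\Lambda/b\ge2$. Then the expected number of redundant searches of NM MLSL is at most $CH_{d-1}(t)^d$. If $f$ is convex, it is at most $CH_1(t)^{d-1}$.*

*Proof.* Given $z$, choose a set $K$ in the definition of $\ell_z$ with $\sup_Kf<\ell_z+\beta/4$. Apply Lemma 2 at a point of $K\cap Q_z$, with $\rho=r$ and $u=w/2$. Since $\Lambda u^2\le br^\nu/4\le\beta/4$, the resulting balls lie in $E_z$. Thus $E_z$ contains a ball of radius $cw$, and

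$$m(E_z)\ge c_3\,rw^{d-1}.\tag{10}$$

Here $c_3$ depends only on $d$ and $R/\Delta$, and we may take $c_3\le c_d$.

Call a cell *wide* if $m(E_z)\ge c_3r^d$. By (1), a wide cell satisfies

$$np(E_z)\ge\frac{c_3\,\sigma\log(2n)}{2\cdot8^d\omega}.$$

Let $\sigma_0=8^{d+1}\omega/c_3$. Then each wide cell contributes at most $(2n)^{-2}$ to the sum in Lemma 5. As $|Z|\le Cr^{-d}\le Cn$, the total contribution of wide cells over all blocks is bounded.

By (10), every cell is wide when $w=r$. Only the blocks with $tr^{2-\nu}>1$ remain. Each contributes at most $Cr^{-d}e^{-cj(w/r)^{d-1}}$, and Lemma 4 gives the first claim.

Now let $f$ be convex, take $\eta=1/2$, and let $\bar z$ minimize $f$ on $Q_z$. Since $f(\bar z)\le\ell_z$, the convex set $E_z$ contains $D(\bar z)$. If $\bar z$ has rank $q$, part 2 of Lemma 3 gives $m(E_z)\ge cr^qw^{d-q}$. For $q=d$ it shows that the cell is wide.

A ball of radius $r$ contains $\bar z$ for a bounded number of $z\in Z$. So, by part 1 of Lemma 3, at most $Cr^{-q}$ cells have $\bar z$ of rank $q$. The cells which are not wide therefore contribute at most

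$$Cr^{1-d}e^{-cjw/r}+Cr^{2-d},$$

and Lemma 4 gives the second claim. □

Since $\Lambda$ is only an upper bound, the theorem also shows that the expected number of redundant searches is bounded by a constant when $\Lambda\le2b$.

## 5. Comparison of the two algorithms

We now combine Theorems 2 and 3 with Theorem 1, taking $a=\mu$ for MLSL and $a=b$ for NM MLSL.

**THEOREM 4.** *Let Assumption 1 hold, and consider either of the following cases:*

- *$N=N_{\rm M}$, with $\sigma>4$, $\nu=1$ and $t=\Lambda/\mu$;*
- *$N=N_{\rm NM}$, with $\sigma\ge\sigma_0$, $\beta_k=b\alpha_k^\nu$, $0\le\nu\le1$, $b\ge\mu$ and $t=\Lambda/b$.*

*Then, for $t\ge2$,*

$$\sup_{\mathcal C(\mu,\Lambda)}N\ \asymp\ N(g_{\mu,\Lambda})\ \asymp\ H_1(t)^{d-1},\qquad \sup_{\mathcal R(\mu,\Lambda)}N\ \asymp\ H_{d-1}(t)^d.$$

The answer to the conjecture depends on the way in which the condition number $\kappa$ becomes large.

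**COROLLARY 1.** *Let $\sigma>\max\{4,\sigma_0\}$ and $\kappa\to\infty$. Consider the flat quadratic $g_{1/\kappa,1}$ and the steep quadratic $g_{1,\kappa}$. On both, $N_{\rm M}\asymp(\kappa/\log^2\kappa)^{d-1}$. With constants that may depend on the tolerances:*

1. *if $\beta_k=b\alpha_k$ with $b>0$ fixed, then $N_{\rm NM}(g_{1/\kappa,1})$ stays bounded;*
2. *with the same tolerances, $N_{\rm NM}(g_{1,\kappa})\asymp N_{\rm M}(g_{1,\kappa})$;*
3. *for every fixed bounded sequence $\beta_k$, we have $N_{\rm NM}(g_{1,\kappa})\ge c(\kappa/\log^2\kappa)^{(d-1)/2}$.*

*Proof.* The order of $N_{\rm M}$ is given by Theorem 4, and the upper bounds on $N_{\rm NM}$ by Theorem 3. For the lower bounds apply Theorem 1, with $\nu=1$ and $a=\max\{1,b\}$ in part 2, and with $\nu=0$ and $a=\max\{1,\sup_k\beta_k\}$ in part 3. □

The exponent in part 3 is approached by $\beta_k=b\alpha_k^\nu$ as $\nu\downarrow0$. For $\nu>0$ these tolerances tend to zero, so Theorem 1 of [6] on the detection of all minima still applies to them.

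The steep case also occurs in a standard test problem.

**PROPOSITION 1.** *Let $X=[-2,2]\times[-1,5]$, $0<d_1,d_2\le1/4$, $\sigma>4$, and $\beta_k=b\alpha_k$ with $b$ fixed. For the scaled Rosenbrock function*

$$f(x)=(1-\xi_1)^2+\lambda h(x)^2,\qquad h(x)=\xi_2-\xi_1^2,$$

*we have $N_{\rm M}(f)\asymp\lambda/\log^2\lambda$ and $N_{\rm NM}(f)\ge c\,N_{\rm M}(f)$ as $\lambda\to\infty$, where $c$ may depend on $b$.*

*Proof.* From any point, $f$ decreases vertically towards the parabola $h=0$, and then along it towards $(1,1)$. So $(1,1)$ is the only local minimum.

For the lower bounds, choose $n,r,\delta,w$ as in part 1 of Theorem 1, with $\nu=1$, $\Lambda=\lambda$ and $a=\max\{1,b\}$. Take $G=\{|\xi_1|\le1/2,\ |h|\le w\}$. Then $p(G)\asymp w$, and $|h|\le Cw$ on $T(x)$ for $x\in G$. Thus $p(T(x))\le Crw\le C/n$. Lemma 1 gives the lower bound $c\lambda/\log^2\lambda$ for both algorithms.

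For the upper bound we follow the proof of Theorem 2, with $t=\lambda$, with $(1,1)$ replacing the origin in $Y$, and with a larger constant $j_0$ if necessary. The gradient is $C\lambda$-Lipschitz. The identities

$$\partial_2f=2\lambda h,\qquad \partial_1f+2\xi_1\partial_2f=2(\xi_1-1)$$

give $|\nabla f|\ge c\max\{1,\lambda|h|\}$ on $Y$. By (9), a point of $Y$ is wide unless $\lambda r\ge c$ and $|h|\le Cr$. The points which are not wide are thus covered by $C/r$ sets of diameter $r$, and they satisfy $|\xi_1-1|\ge c$.

From such a point $x$, move $\xi_1$ towards $1$ by an amount in $[\varepsilon r,2\varepsilon r]$. Also shift $h$ by at most $\varepsilon w$, in the direction opposite to its sign. The value changes by at most $-c\varepsilon r+\lambda\varepsilon^2w^2$, so for a small constant $\varepsilon$ the new point lies in $D(x)$. The coordinates $(\xi_1,h)$ preserve area, whence $m(D(x))\ge crw$. Now apply (8) and Lemma 4 with $q=s=1$. □

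## 6. Conclusion

We have found the exact worst-case order of the number of local searches of MLSL and NM MLSL on two classes of smooth functions with an interior minimum. With the tolerances proposed in [6], non-monotonic sequences remove the cost of a flat valley floor. They reduce the cost of steep valley walls by at most a constant factor. More slowly decreasing tolerances do reduce the second cost, but for any fixed bounded sequence the exponent can at best be halved.

The results concern the critical distance (1), a fixed dimension and algorithms that are never stopped. They do not compare the constant factors or the times needed to detect the minima.

## Appendix A. Proof of Lemma 2

Let $y\in K$. If $\operatorname{dist}(y,\partial X)\ge u/2$, put $y'=y$. Otherwise put $y'=(1-u/(2\Delta))y$. In the second case the segment from $y$ to $y'$ has length at most $u/2$ and stays within $R$ of $\partial X$, so (6) gives $f(y')\le f(y)$.

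Let $u'=2Ru/\Delta\le u/2$. In both cases $B(y',u')\subset X\cap B(y,u)$; in the second case this uses convexity and $B(0,4R)\subset X$. On the half of this ball where $\nabla f(y')\cdot(\,\cdot-y')\le0$, the values of $f$ are at most $f(y)+\Lambda u^2$. This half contains a ball of radius $Ru/\Delta$.

Since $K$ is connected, it has a point at each distance $3iu$ from $x$, for $0\le i\le\rho/(3u)$. The balls of radius $u$ around these points are disjoint and lie in $B(x,2\rho)$. Applying the construction to each point proves the lemma.

## Appendix B. Proof of Lemma 3

*Part 1.* By compactness there is a finite family of $q$-dimensional subspaces, depending only on $d$ and $\eta$, such that every $q$-dimensional $W$ satisfies $\|P_W-P_{W'}\|\le\eta/2$ for some member $W'$. To each point $x$ of rank $q$ assign a member $W'$ with $|P_{W'}v|\ge\eta/2$ for all $v\in A(x)$.

Suppose that $x$ and $y$ are assigned the same $W'$, that $|x-y|\ge r$, and, by symmetry, that $f(y)\le f(x)$. Convexity gives $(y-x)/|y-x|\in A(x)$. Hence $|P_{W'}y-P_{W'}x|\ge\eta r/2$. A $q$-dimensional ball of radius $\Delta$ contains at most $C_\eta r^{-q}$ points with this separation.

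*Part 2.* Choose $v_1,\dots,v_q\in A(x)$ successively. The span of $v_1,\dots,v_{i-1}$ has dimension less than $q$, so we can choose $v_i$ with projection on that span shorter than $\eta$. Its distance from the span is then at least $\sqrt3/2$.

The simplex $\Sigma$ with vertices $x,x+rv_1,\dots,x+rv_q$ lies in $D(x)$ and has $q$-dimensional volume at least $(r/2)^q/q!$. A convex set containing $\Sigma$ and a ball $B$ of radius $u$ contains $\frac12(\Sigma+B)$. Using only the central section of $B$ orthogonal to $\Sigma$, we see that this set has measure at least $c_dr^qu^{d-q}$.

*Part 3.* If $x$ has rank $d$, the set $V=(D(x)-x)/r$ is a compact convex subset of $B(0,1)$ containing $0$. For every unit vector $e$, it contains a unit vector $v$ with $|P_{e^\perp}v|<\eta$.

Suppose that such sets with $m(V)<\theta\omega$ exist for a sequence $\eta\to0$. By Blaschke's selection theorem a subsequence converges to a compact convex set $V_0\ni0$. Volume is continuous on compact convex sets, so $m(V_0)\le\theta\omega$. But $V_0$ contains $e$ or $-e$ for every unit vector $e$. Thus $V_0\cup(-V_0)=B(0,1)$ and $m(V_0)\ge\omega/2$, a contradiction.

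## Appendix C. Proof of Lemma 4

By (1), $r_j\asymp(j2^{-j})^{1/d}$ and $r_{j+1}/r_j\le(3/4)^{1/d}$. Write $H=H_s(t)$. The terms of the first sum with $r_j\ge1/H$ add up to at most $CH^q$.

For the other terms we have $j\ge c\log t$. Put $u_j=1/(Hr_j)>1$. Since $j\in J$,

$$(w_j/r_j)^s\ge c\,(tr_j^{2-\nu})^{-s/2}=\frac{c\,u_j^{(2-\nu)s/2}}{\log t}\ge\frac{c\sqrt{u_j}}{\log t}.$$

Each of these terms is therefore at most $H^qu_j^qe^{-c\sqrt{u_j}}$. The $u_j$ grow at least geometrically, so these terms also add up to at most $CH^q$.

The second sum has at most $C\log t$ terms, each at most $Ct^{(d-2)/(2-\nu)}$. It is therefore at most $CH_1(t)^{d-1}$.

## Appendix D. Proof of Lemma 5

Throughout the block, $\alpha_k\ge8r$ and $\beta_k\ge\beta$. By a *chain* we mean a sequence of sampled points with steps of length at most $8r$. We use the following fact.

(∗) *If a search starts from $y$ at iteration $k$ of the block, then every chain in $X_k$ which begins at $y$ and has values below $f(y)+\beta$ consists of reachable points.*

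Indeed, append the chain to a sequence leading from $x_k$ to $y$. No reachable point is lower than $y$. By induction the running minimum in (2) remains equal to $f(y)$, and each step is allowed.

Call a cell $Q_z$ *good* if $E_z$ meets $X_n$, and *bad* otherwise. For each good cell fix a point $u_z\in E_z\cap X_n$. If two good cells intersect, their chosen points are at most $8r$ apart.

Consider a redundant search from $y$, and let $y^*\in S^*\cap K(y)$. Since the search was started, $|y-y^*|>8r$. Thus $\ell_z\le f(y)$ for every cell meeting $K(y)$. If such a cell is good, then $f(u_z)<f(y)+\beta/2$.

As $K(y)$ is connected, there are cells $Q_{z_1},\dots,Q_{z_l}$, all meeting $K(y)$, such that consecutive cells intersect, $y\in Q_{z_1}$ and $y^*\in Q_{z_l}$. If they were all good, (∗) would make $u_{z_l}$ reachable. This point is within $4r$ of $y^*$, so no search would start. Let $Q_{z_i}$ be the first bad cell. There are two cases.

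*Case $i>1$.* Charge the search to the good cell $Q_z$ with $z=z_{i-1}$. There is a chain from $y$ to $u_z$ with values below $f(y)+\beta/2$. By (∗) the point $u_z$ is reachable, so

$$f(y)\le f(u_z)<f(y)+\beta/2.$$

Suppose that a later search of the block, from $y'$, is charged to the same cell. Then $f(y)\le f(u_z)<f(y')+\beta/2$. Joining the two chains at $u_z$ gives a chain from $y'$ to $y$ with values below $f(y')+\beta$. By (∗), the former starting point $y$ is reachable, which forbids the later search.

Hence each cell is charged at most once. A bad cell meets at most $5^d$ cells, so this case accounts for at most $5^d$ searches per bad cell.

*Case $i=1$.* The search starts in a bad cell. By (∗), a starting point in a cell $Q_z$ is a lowest sampled point of that cell at that iteration. Moreover, the successive starting points in $Q_z$ during the block have strictly decreasing values, since otherwise an earlier one would be reachable. Their number is thus at most $1+I_z$, where $I_z$ counts the $k\in(n,2n]$ for which $x_k$ lies in $Q_z$ and is strictly lower than all earlier sampled points of $Q_z$.

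By exchangeability, such a record occurs at $k$ with probability at most $1/k$. It occurs at both $k$ and $k'\ne k$ with probability at most $1/(kk')$. Hence $\mathbb E I_z\le1$ and $\mathbb E I_z^2\le2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(1+I_z)\mathbf 1_{\{Q_z\text{ bad}\}}\big]\le\sqrt{5\,\mathbb P(Q_z\text{ bad})}.$$

Finally, $\mathbb P(Q_z\text{ bad})\le e^{-np(E_z)}$. Adding the two cases and summing over $z$ proves the lemma.
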